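# Stabilization of Discrete-time Markov Jump Systems with Indefinite Weight Costs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns discrete-time systems with Markov jumps, multiplicative noise and indefinite quadratic costs. It is assumed throughout that a set $\mathcal S$, defined by a linear matrix inequality and a kernel condition, is nonempty. Under an additional observability assumption, the main theorem of Li, Han and Zhang [1] asserts that mean square stabilizability is equivalent to the existence of a maximal solution of a generalized Riccati equation, and that this solution yields the optimal cost and an optimal stabilizing controller. We prove the equivalence, and the formula for the infimum of the cost over stabilizing feedbacks, by one short compactness argument that needs no observability. The remaining assertion, that the Riccati gain stabilizes, is false as printed, as a scalar example shows. We prove it under a corrected observability assumption, which we show to be necessary as well as sufficient.

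## 1 Introduction

Markov jump linear systems model plants whose parameters switch at random. When the weights of a quadratic cost are indefinite, a solution of the Riccati equation need not be positive, so it cannot serve directly as a Lyapunov function. Its relation to stabilizability then needs a separate argument.

The description of extremal Riccati solutions by a linear matrix inequality (LMI) goes back to [2]; see also [3]. For continuous-time stochastic systems, [4] and [5] obtained the maximal solution by maximizing a trace subject to the LMI, and [5] treated indefinite weights through semidefinite duality and a perturbation of the weights. For discrete-time jump systems, maximal solutions were constructed in [6], in [7] with multiplicative noise, indefinite weights and kernel conditions, and in [8] for general mode spaces. These existence results assume stabilizability. In the other direction, [9, Theorem IV.11] shows that the trace program is bounded exactly when the system is stabilizable, for positive definite weights and multiplicative noise without Markov jumps.

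The indefinite problem with jumps is the subject of [1, Theorem 3]. Assuming $\mathcal S\neq\emptyset$ and exact observability of an open-loop triple (Assumption 1 below), it makes three assertions:

1. The system is mean square stabilizable if and only if the generalized algebraic Riccati equation with Markov jump (GARE-MJ) has a maximal solution $P$.
2. In that case the optimal cost is $\mathrm E[x_0'P_{\theta(0)}x_0]$.
3. The gain computed from $P$ is stabilizing and attains this cost.

The argument in [1] solves the finite-horizon problem by a maximum principle, shifts the cost to a semidefinite one, passes to the limit in a second Riccati equation, and ends with a Lyapunov argument based on observability.

Our main contribution is a direct proof of assertions 1 and 2, with the optimal cost understood as an infimum and with no observability assumption (Theorem 1). We add $\varepsilon I$ to the state weight and take a subsolution of the Riccati equation with largest trace. The monotonicity argument of Tarski's fixed point theorem [10] shows that it is a solution. Its gain is then automatically stabilizing, and letting $\varepsilon\to0$ gives the maximal solution and the optimal cost together. Trace maximization and the perturbation are taken from the works above. What is added here is their combination with monotonicity and compactness, which requires neither duality nor an initial stabilizing gain.

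Assertion 3 cannot be proved as printed, because it is false (Example 1). Theorem 2 shows that it holds precisely when, for some element of $\mathcal S$, observability holds after the cross term of the shifted cost is removed. It also shows that the controller of [1] is correct whenever an optimal stabilizing gain exists.

Section 2 contains two elementary lemmas, Section 3 the theorems, Section 4 the examples and Section 5 a summary. The proofs use no result from the cited papers.

**Notation.** $Y'$, $Y^\dagger$ and $\mathbf{Ker}\,Y$ denote the transpose, the Moore–Penrose inverse and the kernel. A matrix symbol without a mode index stands for an $L$-tuple, such as $X=(X_1,\dots,X_L)$. Operations, inequalities and kernel inclusions for tuples are understood mode by mode, and $\operatorname{tr}X=\sum_i\operatorname{tr}X_i$.

## 2 Preliminaries

The system and the cost are
$$x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)+(C_{\theta(k)}+D_{\theta(k)}\omega(k))u(k),\tag{1}$$
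$$J=\sum_{k=0}^\infty \mathrm E\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big].\tag{2}$$
Here $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $x(0)=x_0$ is given. The Markov chain $\theta$ on $\{1,\dots,L\}$ has transition probabilities $\rho_{i,j}$. The scalars $\omega(k)$ have mean zero and variance $\sigma^2$, and are independent of each other and of the chain. The weights $Q_i,R_i$ are only assumed symmetric.

**Definition 1.** A gain $F=(F_1,\dots,F_L)$ is *stabilizing* if $u(k)=F_{\theta(k)}x(k)$ gives $\mathrm E[x(k)'x(k)]\to0$ for all $x_0$ and $\theta(0)$. System (1) is *mean square stabilizable* if such a gain exists.

**Problem 1.** Find a stabilizing gain that minimizes (2) among stabilizing gains, for all $x_0$ and $\theta(0)$.

For a tuple $X$ of symmetric $n\times n$ matrices, put $\mathcal E(X)_i=\sum_j\rho_{i,j}X_j$ and
$$\begin{aligned}
\Gamma(X)&=Q+A'\mathcal E(X)A+\sigma^2B'\mathcal E(X)B,\\
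M(X)&=C'\mathcal E(X)A+\sigma^2D'\mathcal E(X)B,\\
\Upsilon(X)&=R+C'\mathcal E(X)C+\sigma^2D'\mathcal E(X)D.
\end{aligned}$$
The Riccati map and its gain are
$$\mathcal R(X)=\Gamma(X)-M(X)'\Upsilon(X)^\dagger M(X),\qquad F_X=-\Upsilon(X)^\dagger M(X).$$
For an arbitrary gain $F$, put
$$\begin{aligned}
T_FX&=(A+CF)'\mathcal E(X)(A+CF)+\sigma^2(B+DF)'\mathcal E(X)(B+DF),\\
\Phi_F(X)&=Q+F'RF+T_FX.
\end{aligned}$$
The linear map $T_F$ and the affine map $\Phi_F$ preserve order.

**Definition 2.** $X$ is *regular* if $\Upsilon(X)\ge0$ and $\mathbf{Ker}\,\Upsilon(X)\subseteq\mathbf{Ker}\,C\cap\mathbf{Ker}\,D$.

The next two lemmas are the usual completion of squares and the usual Lyapunov argument.

**Lemma 1.** Let $X$ be regular.

(i) $\Upsilon(X)\Upsilon(X)^\dagger M(X)=M(X)$, and for every gain $F$,
$$\Phi_F(X)=\mathcal R(X)+(F-F_X)'\Upsilon(X)(F-F_X).\tag{3}$$
In particular, $\mathcal R(X)=\Phi_{F_X}(X)\le\Phi_F(X)$.

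(ii) Every $Y\ge X$ is regular and satisfies $\mathcal R(Y)\ge\mathcal R(X)$.

*Proof.* (i) $M(X)'$ vanishes on $\mathbf{Ker}\,C\cap\mathbf{Ker}\,D$, hence on $\mathbf{Ker}\,\Upsilon(X)$. So the range of $M(X)$ lies in that of $\Upsilon(X)$, which is the first claim. Consequently, in each mode,
$$\begin{bmatrix}x\\u\end{bmatrix}'\begin{bmatrix}\Gamma(X)&M(X)'\\M(X)&\Upsilon(X)\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}=x'\mathcal R(X)x+(u-F_Xx)'\Upsilon(X)(u-F_Xx).\tag{4}$$
Taking $u=Fx$ gives (3).

(ii) Since $\Upsilon(Y)\ge\Upsilon(X)\ge0$, we have $\mathbf{Ker}\,\Upsilon(Y)\subseteq\mathbf{Ker}\,\Upsilon(X)$, so $Y$ is regular. Then $\mathcal R(Y)=\Phi_{F_Y}(Y)\ge\Phi_{F_Y}(X)\ge\mathcal R(X)$. ∎

**Lemma 2.** (i) If $F$ is stabilizing, then $V_F=\sum_{k\ge0}T_F^k(Q+F'RF)$ converges, and the cost of $F$ is $\mathrm E[x_0'(V_F)_{\theta(0)}x_0]$. Moreover,
$$X\le\Phi_F(X)\ \Rightarrow\ X\le V_F,\qquad X\ge\Phi_F(X)\ \Rightarrow\ X\ge V_F.$$

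(ii) If $Y\ge0$, $W\ge0$ and $Y\ge T_FY+W$, then $G=\sum_{k\ge0}T_F^kW$ converges. If also $G>0$, then $F$ is stabilizing.

*Proof.* Under the gain $F$, conditioning one step at a time gives
$$\mathrm E[x(k)'X_{\theta(k)}x(k)\mid\theta(0)=i]=x_0'(T_F^kX)_i\,x_0.\tag{5}$$
So $F$ is stabilizing if and only if $T_F^kI\to0$.

(i) Every $X$ lies between two multiples of $I$, so $T_F^k\to0$ and the spectral radius of $T_F$ is less than one. Hence $V_F$ converges, and (5) gives the cost. Also $\Phi_F^k(X)\to V_F$ for every $X$. Iterating either assumed inequality gives its conclusion.

(ii) The partial sums increase, and $\sum_{k<N}T_F^kW\le Y-T_F^NY\le Y$, so $G$ converges. Its tails $T_F^kG$ tend to zero. If $G>0$, then $I\le cG$ for some $c$, and so $T_F^kI\to0$. ∎

## 3 Main Result

The GARE-MJ is
$$P=\mathcal R(P),\qquad \Upsilon(P)\Upsilon(P)^\dagger M(P)=M(P),\qquad\Upsilon(P)\ge0.\tag{6}$$
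For regular $P$, the last two conditions hold by Lemma 1. The set used in [1], following [11], is
$$\mathcal S=\left\{X\text{ regular}\ :\ \begin{bmatrix}\Gamma(X)-X&M(X)'\\M(X)&\Upsilon(X)\end{bmatrix}\ge0\right\}.$$
By (3) and (4), a regular $X$ satisfies
$$X\in\mathcal S\iff X\le\mathcal R(X)\iff X\le\Phi_F(X)\text{ for all }F.\tag{7}$$

**Definition 3.** As in [1], a solution $P$ of (6) is *maximal* if $P\ge X$ for all $X\in\mathcal S$.

If $\mathcal S\ne\emptyset$, a maximal solution is regular by Lemma 1(ii) and lies in $\mathcal S$ by (7). It is therefore unique.

**Theorem 1.** Suppose $\mathcal S\ne\emptyset$. The following are equivalent:

- (a) system (1) is mean square stabilizable;
- (b) the GARE-MJ (6) has a maximal solution $P$;
- (c) $\mathcal S$ is bounded above in the semidefinite order.

When they hold, for every $x_0$ and every distribution of $\theta(0)$,
$$\inf_{F\text{ stabilizing}}J=\mathrm E[x_0'P_{\theta(0)}x_0].\tag{8}$$

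*Proof.* By (7) and Lemma 2(i),
$$X\le V_F\quad\text{for all }X\in\mathcal S\text{ and all stabilizing }F.\tag{9}$$
Thus (a) implies (c), and (b) implies (c) by definition. We now assume (c) and derive (a), (b) and (8). Fix $\tilde P\in\mathcal S$, and for $\varepsilon\ge0$ let
$$\mathcal K_\varepsilon=\{X\ge\tilde P:\ X\le\Phi_F(X)+\varepsilon I\text{ for all }F\}.$$
By Lemma 1, every $X\ge\tilde P$ is regular, and the second condition means $X\le\mathcal R(X)+\varepsilon I$.

*Step 1: $\mathcal K_\varepsilon$ is nonempty and compact.* It is closed and contains $\tilde P$. Suppose $X^\nu\in\mathcal K_\varepsilon$ and $\|X^\nu\|\to\infty$. Let $Z\neq0$ be a limit point of $X^\nu/\|X^\nu\|$. Dividing the defining inequalities by $\|X^\nu\|$ gives $Z\ge0$ and $Z\le T_FZ$ for all $F$. By (7), $\tilde P+tZ\in\mathcal S$ for all $t\ge0$, which contradicts (c).

*Step 2: any maximizer $P^\varepsilon$ of the trace on $\mathcal K_\varepsilon$ satisfies*
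$$P^\varepsilon=\mathcal R(P^\varepsilon)+\varepsilon I.\tag{10}$$
Let $X$ be the right-hand side. Then $X\ge P^\varepsilon$, so Lemma 1(ii) gives $\mathcal R(X)+\varepsilon I\ge X$. Hence $X\in\mathcal K_\varepsilon$ and $\operatorname{tr}X\le\operatorname{tr}P^\varepsilon$. This forces $X=P^\varepsilon$.

*Step 3: for $\varepsilon>0$, the gain $F^\varepsilon=F_{P^\varepsilon}$ is stabilizing.* We have $P^\varepsilon=\Phi_{F^\varepsilon}(P^\varepsilon)+\varepsilon I$ by (10), and $\tilde P\le\Phi_{F^\varepsilon}(\tilde P)$ by (7). Subtracting,
$$P^\varepsilon-\tilde P\ge T_{F^\varepsilon}(P^\varepsilon-\tilde P)+\varepsilon I.$$
Lemma 2(ii), with $Y=P^\varepsilon-\tilde P\geq 0$ and $W=\varepsilon I$, proves the claim and hence (a). By (9) and Lemma 2(i),
$$X\le V_{F^\varepsilon}\le P^\varepsilon\quad\text{for all }X\in\mathcal S.\tag{11}$$

*Step 4: let $\varepsilon\to0$.* For $\varepsilon\le1$, the $P^\varepsilon$ lie in the compact set $\mathcal K_1$. So $P^\varepsilon\to P$ along some sequence $\varepsilon\downarrow0$, and $P\in\mathcal K_0\subseteq\mathcal S$. By (11), $P$ dominates $\mathcal S$. In particular, it maximizes the trace on $\mathcal K_0$, so $P=\mathcal R(P)$ by Step 2. This proves (b). Finally, $P\le V_F$ for every stabilizing $F$ by (9), while $V_{F^\varepsilon}\le P^\varepsilon\to P$. This proves (8). ∎

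**Remark 1.** The word "maximal" cannot be dropped from (b). For the scalar data $A=2$, $B=C=D=0$, $Q=R=1$, equation (6) has the solution $-1/3$, but $\mathcal S=[-1/3,\infty)$ and the system is not stabilizable.

It remains to decide when the infimum (8) is attained. Only here is observability needed. For $\tilde P\in\mathcal S$, write
$$\tilde Q=\Gamma(\tilde P)-\tilde P,\qquad\tilde L=M(\tilde P),\qquad\tilde R=\Upsilon(\tilde P),$$
$$\tilde F=-\tilde R^\dagger\tilde L,\qquad\Delta=\tilde Q-\tilde L'\tilde R^\dagger\tilde L=\mathcal R(\tilde P)-\tilde P\ge0.$$

**Definition 4** (cf. [12]). A triple $(A,B,H)$ is *exactly observable* if, for every initial mode, a solution of $x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)$ with $H_{\theta(k)}x(k)=0$ almost surely for all $k\ge0$ must have $x_0=0$.

**Assumption 1** (used in [1]). $(A,B,\tilde Q^{1/2})$ is exactly observable.

**Assumption 2** (corrected). $(A+C\tilde F,\ B+D\tilde F,\ \Delta^{1/2})$ is exactly observable.

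Assumption 2 is Assumption 1 after the standard feedback substitution that removes the cross term $\tilde L$. The two coincide when $\tilde L=0$, as in the definite case $Q\ge0$, $R>0$, $\tilde P=0$.

**Theorem 2.** Suppose $\mathcal S\neq\emptyset$ and (6) has a maximal solution $P$. The following are equivalent:

- (a) Assumption 2 holds for some $\tilde P\in\mathcal S$;
- (b) $F_P$ is stabilizing;
- (c) Problem 1 has a solution.

When they hold, an optimal stabilizing controller and the optimal cost are
$$u^*(k)=-\Upsilon(P)_{\theta(k)}^\dagger M(P)_{\theta(k)}\,x(k),\qquad J^*=\mathrm E[x_0'P_{\theta(0)}x_0].\tag{12}$$

*Proof.* (Sufficiency of Assumption 2.) Assume (a), and put $F=F_P$ and $Y=P-\tilde P\ge0$. Since $P=\Phi_F(P)$, identity (3) gives
$$Y-T_FY=\Phi_F(\tilde P)-\tilde P=\Delta+(F-\tilde F)'\tilde R(F-\tilde F)=:W\ge0.$$
Let $G$ be as in Lemma 2(ii), and suppose $x_0'G_ix_0=0$. By (5), the trajectory under $F$ from $(x_0,i)$ satisfies
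$$\Delta x(k)=0,\qquad\tilde R(F-\tilde F)x(k)=0$$
almost surely for all $k$, with the matrices taken in mode $\theta(k)$. Since $\tilde P$ is regular, $C$ and $D$ annihilate $(F-\tilde F)x(k)$. So this is also the trajectory under $\tilde F$, and Assumption 2 gives $x_0=0$. Hence $G>0$, and Lemma 2(ii) gives (b).

If (b) holds, then $V_{F_P}=P$ by Lemma 2(i). With (9), this gives (c) and (12).

(Necessity of Assumption 2.) Let $F$ solve Problem 1. Then $V_F=P$ by (8), so $\Phi_F(P)=P=\mathcal R(P)$. By (3), $\Upsilon(P)(F-F_P)=0$, and regularity gives $CF=CF_P$ and $DF=DF_P$. The two gains have the same closed loop, so (c) implies (b).

Now assume (b). We first note that the regular tuples form an open set on which $F_X$ and $\mathcal R(X)$ are smooth. Indeed, let $X^0$ be regular and put $U_i=\mathbf{Ker}\,\Upsilon(X^0)_i$. Since $C_i$ and $D_i$ vanish on $U_i$, so does $\Upsilon(X)_i$ for every $X$. For $X$ near $X^0$, this matrix is positive definite on $U_i^\perp$. Its pseudo-inverse is therefore an ordinary inverse on a fixed subspace.

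Put $Y=\sum_kT_{F_P}^kI$, so that $T_{F_P}Y=Y-I$, and let $X=P-tY$. For small $t>0$, $X$ is regular and $F_X-F_P=O(t)$. By (3),
$$\mathcal R(X)-X=\Phi_{F_P}(X)-X+O(t^2)=tI+O(t^2)>0.$$
Thus $\tilde P=X$ belongs to $\mathcal S$ and has $\Delta>0$, which gives (a). ∎

**Remark 2.** Theorem 1 and the sufficiency part of Theorem 2 give every conclusion of [1, Theorem 3], with Assumption 2 in place of Assumption 1. The necessity part serves to show that no weaker hypothesis would do.

**Remark 3.** The value in (8) and (12) cannot be improved by any nonanticipating control with finite second moments and $\mathrm E[x(k)'x(k)]\to0$. Indeed, summing (4) with $X=P$ along the trajectory gives
$$\sum_{k=0}^{N-1}\mathrm E\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big]\ge\mathrm E[x_0'P_{\theta(0)}x_0]-\mathrm E[x(N)'P_{\theta(N)}x(N)],$$
and the last term tends to zero.

Convergence of the finite-horizon Riccati recursion is an intermediate step in [1, Theorem 2]. It was not needed above, and its corrected form follows at once.

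**Corollary 1.** If (1) is mean square stabilizable and $\tilde P\in\mathcal S$ satisfies Assumption 2, then the iterates $\mathcal R^N(\tilde P)$ increase to the maximal solution $P$.

*Proof.* By Lemma 1(ii) and (7), the iterates increase and stay in $\mathcal S$. So they converge to some $X$ with $\tilde P\le X\le P$. As $\mathcal R$ is continuous at regular tuples, $X=\mathcal R(X)$. The proof that (a) implies (b) in Theorem 2 used only $P=\mathcal R(P)\ge\tilde P$, so $F_X$ is stabilizing. Hence $X=V_{F_X}\ge P$ by Lemma 2(i) and (9). ∎

## 4 Numerical examples

**Example 1 (Assumption 1 does not suffice).** Take $n=m=L=1$ and
$$A=2,\qquad C=1,\qquad B=D=0,\qquad Q=-1,\qquad R=1.$$
The matrix defining $\mathcal S$ is
$$\begin{bmatrix}3X-1&2X\\2X&X+1\end{bmatrix},$$
with determinant $-(X-1)^2$. Hence $\mathcal S=\{1\}$ and $\tilde Q=\tilde L=\tilde R=2$. Since $\tilde Q>0$, Assumption 1 holds for every element of $\mathcal S$ and on every observation horizon. The gain $-2$ is stabilizing, and $P=1$ is the maximal solution. So all hypotheses of [1, Theorem 3] are met.

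However, $F_P=-1$ gives $x(k+1)=x(k)$, which is not stable. The stabilizing gains are $-3<F<-1$, and
$$V_F=\frac{F^2-1}{1-(2+F)^2}=\frac{1-F}{3+F}>1.$$
The infimum is $1$, in agreement with (8), but it is not attained.

The step of [1] that fails is in the proof of its Theorem 2, where exact observability is transferred from the open loop to the closed loop. A cross term can destroy it. Here the closed-loop weight is $\tilde Q+2\tilde LF_P+\tilde RF_P^2=0$.

**Example 2 (the data of [1, Section 4]).** Let $\sigma=1$, $\rho_{1,1}=0.2$, $\rho_{2,2}=0.6$, and
$$A=C=(\tfrac12,\tfrac14),\qquad B=D=-A,\qquad Q=(-1,20),\qquad R=(-3,0).$$
Put $a=0.1X_1+0.4X_2$ and $b=0.05X_1+0.075X_2$. Then $X$ is regular exactly when $a>3$ and $b>0$, and in that case
$$\mathcal R(X)=\Big(-1-\frac{3a}{a-3},\ 20\Big)\le(-4,20).$$
The point $\tilde P=(-10,19)$ is regular and has $\Delta=(3.5,1)>0$. So it lies in $\mathcal S$ and satisfies Assumption 2. By (7), $\mathcal S$ is bounded above by $(-4,20)$, and both theorems apply.

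Equation (6) reduces to $P_2=20$ and $P_1^2+54P_1+290=0$. Therefore
$$P=(\sqrt{439}-27,\ 20),\qquad F_P\approx(-1.68,\ -1),$$
and $F_P$ is optimal and stabilizing. The value $P_1=\sqrt{103}-11$ printed in [1] does not solve (6) for these data.

## 5 Conclusions

When $\mathcal S\neq\emptyset$, mean square stabilizability, the existence of a maximal solution of the GARE-MJ, and the existence of an upper bound for $\mathcal S$ are equivalent. One trace maximization argument proves this and identifies the infimum of the cost, without observability or finite-horizon theory. For a stabilizable system, observability decides only whether the infimum is attained. The assumption of [1] does not guarantee attainment. Assumption 2, for some element of $\mathcal S$, is necessary and sufficient for it.
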